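# Deciding Invariant Tails in a Markov Equivalence Class of Maximal Ancestral Graphs Is P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2007) showed that the orientation rules R0–R10 find all edge marks shared by a Markov equivalence class of maximal ancestral graphs (MAGs). Rules R0–R4 find the shared arrowheads, and R5–R10 the remaining tails. We ask whether this iterative procedure can be replaced by a direct criterion. Deciding whether an arrowhead is shared is NL-complete, so all shared arrowheads can be found in polylogarithmic parallel time. In contrast, deciding whether a tail is shared is P-complete, even without selection variables. Unless NC = P, no sound and complete set of rules with efficiently parallel rounds always finishes in polylogarithmically many rounds. Unconditionally, Zhang's rules can need linearly many. The obstacle is bi-directed edges: if the class shares only a bounded number of them, the tail problem is NL-complete too. We also show that R8 cannot be dropped, answering a question of Zhang.

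## 1 INTRODUCTION

Conditional independence relations determine a causal graph only up to Markov equivalence, so causal conclusions must rest on features common to a whole class. For directed acyclic graphs (DAGs), the rules of Meek (1995) find the common orientations. With latent and selection variables one works with MAGs (Richardson and Spirtes 2002). There, arrowheads and tails pose separate problems, solved by Ali et al. (2005) and Zhang (2007, 2008) respectively.

Later work has sought simpler or faster versions of Zhang's procedure. Claassen and Heskes (2011) replace the rules by logical deductions from minimal independences, which are also iterated to a fixed point. The most expensive rules are optimized in arXiv:2510.04263. Complete orientation becomes NP-hard once background knowledge is added (arXiv:2612.24476). For the original problem, without background knowledge, we know of no earlier completeness result for a complexity class.

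In this paper we determine the complexity of both halves of that problem. Arrowheads are exactly as hard as reachability in a directed graph. Tails can encode the evaluation of any monotone circuit. The reduction needs many shared bi-directed edges, and we give a parallel algorithm whose running time is governed by their number.

Section 2 gives the background, and Section 3 treats arrowheads. Section 4 contains the main theorem on tails. Section 5 discusses its consequences.

## 2 BACKGROUND

A small example shows where the difficulty lies. The following three MAGs are Markov equivalent, if each is also given the edge p ↔ q:

> p ← g ↔ g′ → q,  p ↔ g → g′ → q,  p ← g ← g′ ↔ q.

In every member of their class, g is an ancestor of p or of q, but we cannot tell which. So to conclude by this route that g causes a further variable, we must know that *both* p and q do. The four-cycle acts as an AND gate. Our main task is to connect many such gates without forcing any other orientations that would spoil them.

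### 2.1 MAXIMAL ANCESTRAL GRAPHS

Graphs are simple, with edges →, ↔ and —. Every vertex is its own ancestor. A graph is **ancestral** if it has no directed cycle, no bi-directed edge between a vertex and one of its ancestors, and no arrowhead at an endpoint of an undirected edge.

An interior vertex of a path is a **collider** if both of its edges on the path have arrowheads at it. A path is **inducing** if each interior vertex is a collider and an ancestor of an endpoint. A **MAG** is an ancestral graph with no inducing path between non-adjacent vertices. A set Z **m-separates** x and y if every path between them has a non-collider in Z or a collider with no descendant in Z.

For a MAG H, let A_H(X) consist of the ancestors of X together with all endpoints of undirected edges. Then A_H(A_H(X)) = A_H(X). An edge between u and v has a tail at u exactly when u ∈ A_H(v). Call x and y **linked in W** if they are joined by a path whose interior vertices are all colliders and lie in W.

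**Proposition 1** (from Richardson and Spirtes 2002, Theorem 3.18). *Let W = A_H({x,y} ∪ Z). If Z m-separates x and y, they are not linked in W. If they are not linked in W, then W∖{x,y} m-separates them.*

We often use acyclicity in the following form.

**Lemma 1.** *Let T ⊆ U. If every u ∈ U∖T lies in A_H(U∖{u}), then U ⊆ A_H(T).*

*Proof.* Otherwise choose u ∈ U∖A_H(T) with no proper descendant in that set. It is on no undirected edge, so it is an ancestor of another vertex of U. That vertex is also outside A_H(T), a contradiction. □

### 2.2 MARKOV EQUIVALENCE

The class [G] consists of the MAGs with the same m-separations as G. A path ⟨x,u,y⟩ is **unshielded** if x and y are non-adjacent. A path ⟨d,…,a,b,c⟩ with at least three edges is **discriminating** for b if d and c are non-adjacent and each vertex strictly between d and b is a collider and a parent of c.

**Proposition 2** (Spirtes and Richardson 1996). *Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and agree on whether b is a collider on each path that is discriminating for b in both.*

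**Definition 1 (free walk).** *A walk in G is **free** if every three consecutive vertices form an unshielded non-collider.*

All members of [G] have the same free walks. By Lemma 1, a free walk from x to y lies in A_H({x,y}) for every H ∈ [G].

### 2.3 PARTIAL ANCESTRAL GRAPHS

A mark is **invariant** if all members of [G] have it. The **partial ancestral graph** (PAG) displays the invariant marks and puts circles elsewhere. We write ∗ for an arbitrary mark. A path is **uncovered** if all its consecutive triples are unshielded. It is **potentially directed** (p.d.) if no edge has an arrowhead at its earlier end or a tail at its later end.

Zhang's procedure starts from the adjacencies of G, with circles everywhere.

| Rule | Premise | Conclusion |
|---|---|---|
| R0 | ⟨a,b,c⟩ is an unshielded collider of G | a ∗→ b ←∗ c |
| R1 | a ∗→ b ∘–∗ c, with a, c non-adjacent | b → c |
| R2 | a → b ∗→ c or a ∗→ b → c, and a ∗–∘ c | a ∗→ c |
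| R3 | a ∗→ b ←∗ c, a ∗–∘ d ∘–∗ c, d ∗–∘ b, with a, c non-adjacent | d ∗→ b |
| R4 | ⟨d,…,a,b,c⟩ is discriminating in the current graph, and b ∘–∗ c | b → c if G has this edge, otherwise a ↔ b ↔ c |
| R5 | a cycle of ∘–∘ edges has all consecutive triples unshielded | its edges become undirected |
| R6 | a — b ∘–∗ c | b —∗ c |
| R7 | a —∘ b ∘–∗ c, with a, c non-adjacent | b —∗ c |
| R8 | a → b → c or a —∘ b → c, and a ∘→ c | a → c |
| R9 | a ∘→ c, and an uncovered p.d. path ⟨a,b,…,c⟩ has b, c non-adjacent | a → c |
| R10 | a ∘→ c, b → c ← d, and uncovered p.d. paths from a to b and to d have distinct non-adjacent second vertices | a → c |

Let 𝒫_FCI be the result of exhausting R0–R4. Its tails all lie on directed edges produced by R1 or R4.

**Proposition 3** (Ali et al. 2005; Zhang 2007, 2008). *The rules are sound, 𝒫_FCI has all invariant arrowheads, and exhausting R5–R10 on 𝒫_FCI gives the PAG. Moreover (Zhang 2008, Lemma A.1):*

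**P1** *If 𝒫_FCI contains a ∗→ b ∘–∗ c, then it contains a ∗→ c.*

Zhang (2007, Section 4) asked whether R8 is needed. The following example will reappear inside our main construction.

**Proposition 4.** *Without R8 the rules are incomplete, even when G is a DAG on seven vertices.*

*Proof.* Take a → α ← b and α → e → t ← z, and let γ be a child of all these vertices except z. Then 𝒫_FCI has the arrowheads from a and b at α and the arrowhead from α at γ, by R0. It has α → e and t → γ by R1, and e → γ by R4. So α → γ is invariant.

No rule other than R8 can place this tail. R1, R7 and R9 need a vertex adjacent to α but not to γ, and there is none. The only discriminating path ending at γ is ⟨z,t,e,γ⟩, which excludes R4. R5 and R6 never apply, since G has no undirected edge. For R10, the only possible second vertices are e and γ, which are adjacent. □

### 2.4 THE DECISION PROBLEMS

The input is a MAG G on n vertices and one of its edge marks. ARROWHEAD asks whether the mark is an invariant arrowhead, and TAIL whether it is an invariant tail.

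NL is nondeterministic logarithmic space, and NC is polylogarithmic parallel time with polynomially many processors. We have NL ⊆ NC ⊆ P, and problems in NL take parallel time O(log² n). Completeness refers to logarithmic-space reductions. Reachability in acyclic digraphs is NL-complete. Reachability stays in NL when the edge relation is itself decided in NL. See Greenlaw et al. (1995) for background.

## 3 THE COMPLEXITY OF ARROWHEADS

The criterion below is a graphical version of Lemma 7 of Claassen and Heskes (2011). We prove it in the form that we need.

**Definition 2 (primary pair).** *The pair (a,b) is **primary** if there are non-adjacent x, y such that a ∈ A_G({x,y}) and x, y are linked in A_G({x,y,b}).*

If (a,b) is primary, a′ ∈ A_G(a) and b ∈ A_G(b′), then (a′,b′) is primary.

**Lemma 2.** *An edge between a and b has an invariant arrowhead at b if and only if some free walk ⟨v₀,v₁,…,v_s⟩, s ≥ 1, ends with a, b and has (v₀,v₁) primary.*

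*Proof.* Let x, y witness that (v₀,v₁) is primary, and let H ∈ [G]. Put W = A_G({x,y}) and W′ = A_H(W). By maximality and Proposition 1, W∖{x,y} m-separates x and y in G, and hence in H. So W′∖{x,y} m-separates them in H, and hence in G. Thus x and y are not linked in A_G(W′), which forces v₁ ∉ W′. Since v₀ ∈ W, we get v₁ ∉ A_H(v₀). The first arrowhead is therefore invariant, and R1 carries it along the walk.

Conversely, call an invariant arrowhead a ∗→ b *supported* if there is an invariant arrowhead c ∗→ a with ⟨c,a,b⟩ an unshielded non-collider. In that case a → b in G. It suffices to show that every invariant arrowhead is primary or supported, since tracing supports backwards terminates by acyclicity. We use induction along R0–R4.

Arrowheads from R1 are supported. Those from R0 and R3 are primary, witnessed by the non-adjacent pair in the rule. Those that R4 puts at the discriminated vertex are primary, witnessed by the ends of the path.

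The remaining arrowheads, from R2 or at the last vertex in R4, have the form a ∗→ b with earlier arrowheads a ∗→ m ∗→ b. At least one of these two edges is directed in G. Suppose (a,b) is not primary. If a → m, then (m,b) is not primary, so it is supported. Thus m → b in either case. It follows that (a,m) is not primary, so it is supported by some c. Hence a → m, and (m,b) is not primary.

If c were adjacent to b, then c ∗→ a → m → b would force c ∗→ b. Then ⟨c,b,m⟩ would be an unshielded collider, making (m,b) primary. So c is not adjacent to b, and it supports a ∗→ b. □

**Theorem 1.** *ARROWHEAD is NL-complete. Deciding whether 𝒫_FCI contains u → y is also in NL. Hence 𝒫_FCI can be computed in parallel time O(log² n).*

*Proof.* Ancestry, linkage and the existence of a free walk are reachability questions. So Lemma 2 puts ARROWHEAD in NL.

Next, 𝒫_FCI contains u → y exactly when there is a walk ⟨q₀,…,q_r = u⟩, r ≥ 1, such that:

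- q₀ is distinct from y and not adjacent to it;
- q₁,…,q_r are parents of y in G;
- in 𝒫_FCI we have q₀ ∗→ q₁, and q₁,…,q_{r−1} are colliders.

The premises of R1 and R4 give such a walk. Conversely, a shortest such walk is a path, along which R1 and then R4 orient each q_i → y in turn. This condition is in NL.

For hardness, take an acyclic digraph with vertices s and t. Add a vertex α with α ↔ v for every old vertex v, and a vertex z whose only edge is z → s. This is a MAG: α cannot be interior to an inducing path, and s is an ancestor of neither α nor z.

The vertex α is interior to no free walk. So the arrowhead at t on α ↔ t is invariant exactly when (α,t) is primary. The only possible witness is {α,z}, and it works exactly when s is an ancestor of t. □

## 4 THE COMPLEXITY OF TAILS

A **round** applies simultaneously all rule instances whose premises currently hold.

**Main Theorem.**

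*(a) TAIL is P-complete, even for MAGs without undirected edges.*

*(b) For every ℓ ≥ 1 there is a MAG on 6ℓ + 6 vertices for which R5–R10, started from 𝒫_FCI, need at least ℓ rounds to reach the PAG.*

*(c) A PAG with k bi-directed edges can be computed from any member of its class in parallel time O(log² n + k log n), with polynomially many processors. For each fixed k ≥ 0, TAIL is NL-complete on MAGs whose PAG has at most k bi-directed edges.*

### 4.1 A POLYNOMIAL-TIME TEST

We first restate Zhang's theorem so that no search for uncovered paths is needed.

**Definition 3 (anchored set).** *A set U containing γ is **anchored at γ** if each u ∈ U∖{γ} has one of two **reasons**:*

*i. ⟨x,u,y⟩ is an unshielded non-collider for some x, y ∈ U;*

*ii. 𝒫_FCI contains u → y for some y ∈ U.*

**Lemma 3.** *A set anchored at γ lies in A_H(γ) for all H ∈ [G]. An edge between α and γ has an invariant tail at α if and only if α belongs to such a set.*

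*Proof.* Lemma 1 gives the first claim, and with it the "if" direction.

For the converse, we use induction along the rules to find, for each tail a —∗ c, a set U(a,c) that contains a and is anchored at c. Uncovered p.d. paths are free, because R0 has marked all unshielded colliders. In the notation of the table, the following sets work.

- For a tail of 𝒫_FCI, take the two ends of its edge.
- For R5, take the cycle.
- For R6, take U(a,b) ∪ U(b,a) ∪ {c}.
- For R7, take U(a,b) ∪ {c}. The reason for b is ⟨a,b,c⟩.
- For R8, take U(a,b) ∪ U(b,c).
- For R9, take the path. The reason for a is ⟨c,a,b⟩.
- For R10, take both paths together with U(b,c) ∪ U(d,c). The two second vertices give the reason for a. □

The largest set anchored at γ is found by repeatedly deleting vertices other than γ that have no reason. So TAIL is in P.

### 4.2 THE CONSTRUCTION

A **layered system** has disjoint sets of **wires** Q₀,…,Q_ℓ, a set S ⊆ Q₀, and a set of **clauses**. A clause has two distinct inputs in some Q_j and one output in Q_{j+1}. The **true** wires form the least set that contains S and contains the output of a clause whenever it contains both inputs.

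It is P-hard to decide whether a given wire, which is an input of some clause, is true. To see this, start from the P-complete path system problem (Cook 1974). There one is given a finite set N, some initial elements and rules "x and x′ yield y", and asks whether a target can be derived. Add all rules "x and x yield x", and let Q_j = N × {0,1} × {j} for 0 ≤ j ≤ |N| + 1. Let S be the copies in Q₀ of the initial elements. For every rule, every j ≤ |N| and i ∈ {0,1}, include a clause with inputs (x,0,j), (x′,1,j) and output (y,i,j+1). The target is derivable exactly when its copies in Q_{|N|} are true.

Given a layered system, we build a graph G. Its vertices are the wires, four vertices e, t, z, γ, and two **partners** g_p, g_q for each clause g with inputs p, q. Its edges are as follows.

1. Any two wires in the same layer are joined by ↔. Each wire is a parent of all wires in lower layers.
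2. For a clause g with inputs p, q ∈ Q_j and output w, we have p ← g_p ↔ g_q → q and g_p ← w → g_q. Both partners are also parents of all wires in Q₀ ∪ … ∪ Q_{j−1}.
3. We have s → e for all s ∈ S, and e → t ← z.
4. Every vertex other than z and γ is a parent of γ.

Assign a **height** h to each vertex. A wire in Q_j has height 2j, and the partners of a clause with inputs in Q_j have height 2j + 1. Put h(e) = h(z) = −1, h(t) = −2 and h(γ) = −3. Directed edges lower the height, and bi-directed edges preserve it.

Call the wires and γ **hubs**. The hubs are pairwise adjacent. We also have:

**(H)** *If x is higher than a hub y and not adjacent to it, then either (x,y) = (z,γ), or y is a wire and x is a clause vertex of height h(y) + 1.*

**Definition 4 (admissible set).** *A vertex set T is **admissible** if*

*i. T contains all parents of each non-hub in T;*

*ii. a clause vertex is in T exactly when both inputs of its clause are; and*

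*iii. γ ∈ T implies t ∈ T.*

For admissible T, obtain M_T from G by two changes. First, replace u → r by u ↔ r whenever u ∉ T and r ∈ T. Second, for each clause g with inputs p ∈ T and q ∉ T, replace g_p ↔ g_q by g_p → g_q. Note that M_∅ = G.

**Lemma 4.** *For every admissible T, the graph M_T is a MAG Markov equivalent to G.*

*Proof.* By (i), the first change affects only edges into hubs. So in M_T, no edge from a non-hub to a higher vertex has an arrowhead at the higher end. By (i) and (iii), marks change only at wires and clause vertices outside T.

*M_T is ancestral.* Its directed edges lower the height, except for edges between partners. A clause vertex is adjacent to no other vertex of its own height except its partner. So there is no directed cycle, and no directed path joins the ends of a bi-directed edge inherited from G. A new edge u ↔ r has u ∉ T, r ∈ T and h(u) > h(r). No directed path climbs from r to u, and no directed edge of M_T enters T from outside.

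*M_T is maximal.* Suppose an inducing path joins non-adjacent x and y. We may assume that x is a non-hub, and that h(x) ≤ h(y) if both are non-hubs. Let v follow x on the path. Their edge has an arrowhead at v, so v is not an ancestor of x. Hence v is a proper ancestor of y, and

  h(y) ≤ h(v) ≤ h(x).

If y is a non-hub, the three heights are equal. Then x and y are both the partner of v, which is impossible. So y is a hub. Hubs and non-hubs never share a height, so (H) applies.

If (x,y) = (z,γ), the path begins ⟨z,t,e⟩, and e is not a collider. Otherwise x is a clause vertex with h(x) = h(y) + 1. Then v must be the partner of x, with v → y. The vertex after v on the path sends an arrowhead into v, so it is not y. It is therefore the output of the clause, which is not a collider, or a hub lower than y, which is an ancestor of neither endpoint. Both are impossible.

*The unshielded colliders agree.* Suppose the mark at a wire u changes on its edge to a lower hub r, and ⟨r,u,x⟩ is unshielded. Then x is a non-hub, and by (H) it is lower than u. So u → x in both graphs.

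At a clause vertex g_p, the only unshielded triple is ⟨p,g_p,g_q⟩. It is a non-collider in G. If g_p → p is changed, then p ∈ T and g_p ∉ T. So q ∉ T by (ii), and g_p → g_q in M_T. The triple remains a non-collider.

*The discriminating paths agree.* Let ⟨x,…,b,y⟩ be discriminating for b in both graphs. In G, the colliders between x and b have a common height greater than h(y), and x and b are at least that high. So b → y in G. The graphs can disagree about b only if this edge is changed, and then y is a hub. Apply (H) to x and y.

If (x,y) = (z,γ), the path is ⟨z,t,e,γ⟩, and e → t in both graphs. Otherwise x is a clause vertex, and the first collider is its partner v. The only other arrowhead at v in G comes from the output w, and w → v in both graphs. So b = w. In both cases b is a non-collider in both graphs.

Proposition 2 now gives the equivalence. □

**Lemma 5.** *Let H ∈ [G]. Then A_H(γ) contains every true wire that is an input of some clause, and both partners of every clause whose inputs are true.*

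*Proof.* The unshielded collider ⟨z,t,e⟩ and the unshielded non-collider ⟨z,t,γ⟩ give t → γ in H.

Suppose w is an input of a clause f whose other input is w′. Then ⟨f_w,w,w′⟩ is an unshielded collider. For every non-hub child x of w in G, the triple ⟨f_w,w,x⟩ is an unshielded non-collider. Hence w → x in H.

Now use induction on height. If such a w lies in S, then w → e in H, and the unshielded non-collider ⟨w,e,t⟩ gives e → t → γ. If a clause g has true inputs p and q, then both lie in A_H(γ) by induction. The walk ⟨p,g_p,g_q,q⟩ is free, so both partners lie there too. If the output w of this clause is itself an input, then w → g_p in H, so w ∈ A_H(γ). □

*Proof of Main Theorem (a).* Let α be a wire that is an input of some clause. If α is true, the tail of α → γ is invariant by Lemma 5. Suppose it is not true. Let T consist of the true wires, the partners of all clauses with two true inputs, and e, t, z, γ. This set is admissible, and M_T contains α ↔ γ. By Lemma 4 the tail is not invariant.

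The graph G has no undirected edge and can be built in logarithmic space. Membership in P was shown in Section 4.1. □

### 4.3 THE NUMBER OF ROUNDS

*Proof of Main Theorem (b).* Take two wires in each of Q₀,…,Q_ℓ, and let S = Q₀. Make each wire above Q₀ the output of one clause, whose inputs are the two wires of the preceding layer. Then G has 6ℓ + 6 vertices. By Lemma 5, the clause vertices of height 2ℓ − 1 have invariant tails on their edges to γ.

Call u *settled* once the tail of u → γ has been placed. Only z is non-adjacent to γ, so only t and e are settled in 𝒫_FCI. We claim that settling a vertex u with h(u) ≥ 2 requires an already settled vertex of height at least h(u) − 2. It then follows that after i rounds all settled vertices have height at most 2i − 1, which proves (b).

R5 and R6 never apply. R7 and R9 would need u to be adjacent to z. For R8, note that {r} is admissible for every wire r. So by Lemma 4, no edge into a wire has an invariant tail. The middle vertex of R8 is therefore a non-hub child of u, and has height h(u) − 1.

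For R10, first let u be a wire. One of the two second vertices is a non-hub, and so is a clause vertex x. If u has a clause vertex as a parent, it has such parents from two different clauses, and R0 puts arrowheads at u on the edges from all of them. So x is a child of u. Every other vertex adjacent to x is adjacent to u. The uncovered path therefore ends at x, which must be settled.

Now let u = g_p. The second vertices must be p and g_q. Consider the path through p. If it continues to a vertex x, then x is not adjacent to g_p, and by R0 it is a child of p in G. So x belongs to the clause with output p. As before, the path ends there. Its last vertex is settled and has height at least h(u) − 2. □

### 4.4 CLASSES WITH FEW BI-DIRECTED EDGES

Let G again be an arbitrary MAG. Let Ω be the set of vertices lying on a closed walk all of whose triples, read cyclically, are unshielded non-colliders. Define two operators on vertex sets.

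- Φ(X) consists of X and all vertices on free walks with both ends in X.
- Ψ(X) is the least superset of X ∪ Ω that contains, along with any vertex y, every u with u → y in 𝒫_FCI and every vertex on a free walk from y to y.

By Lemma 1, both sets lie in A_H(X) for every H ∈ [G]. We will show that k + 1 applications of ΦΨ to {γ} find all invariant tails pointing at γ.

Write u ⇝ v if u and v are adjacent and their edge has no invariant arrowhead at u. In the rest of this section, displayed marks refer to 𝒫_FCI.

**Lemma 6.**

*(1) If w ∗→ u ⇝ v with v ≠ w, then either w ∗→ v, or w and v are non-adjacent and u → v.*

*(2) If u ⇝ v ⇝ w and u is adjacent to w, then u ⇝ w.*

*(3) No edge of a ⇝-cycle has an invariant arrowhead.*

*Proof.* (1) If the mark at u on the edge to v is a circle, use P1. Otherwise u → v. Then in every H ∈ [G] we have u ∈ A_H(v) and u ∉ A_H(w), so v ∉ A_H(w).

(2) Otherwise w ∗→ u, and (1) gives w ∗→ v, contradicting v ⇝ w.

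(3) Take a shortest counterexample w₀ ⇝ w₁ ⇝ … ⇝ w₀, with w₀ ∗→ w₁. It has at least three vertices. If w₀ and w₂ were adjacent, then (1) and (2) would give w₀ ∗→ w₂ and w₀ ⇝ w₂, and so a shorter counterexample. Hence w₁ → w₂. Repeating the argument around the cycle gives a directed cycle, which is impossible. □

A **hole** is a chordless cycle with at least four vertices. Call X **saturated** if Ψ(X) = X and X contains every hole whose colliders lie in X and are pairwise adjacent. The next lemma is modelled on the convexity of chordless paths in chordal graphs (Farber and Jamison 1986).

**Lemma 7.** *If X is saturated and contains γ, then every set U anchored at γ lies in Φ(X).*

*Proof.* Put F = Φ(X). Each vertex of F∖X is interior to a *bridge*, by which we mean a free walk ⟨v₀,…,v_s⟩ whose ends lie in X and whose interior vertices do not.

*Step 1. A bridge has only circles at its interior vertices, and is a chordless path.*

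If v_{i−1} ∗→ v_i with 0 < i < s, then R1 gives v_i → … → v_s, so v_i ∈ Ψ(X) = X. The same holds in the other direction. A tail at an interior vertex would thus belong to an edge directed into v₀ or v_s, which again puts that vertex in X. So all these marks are circles.

Suppose the bridge has a chord or a repeated vertex. Since its triples are unshielded, there are adjacent v_i, v_j with j − i ≥ 3. Choose j − i least. Then v_i,…,v_j form a hole. Interior vertices of the bridge carry circles on this hole, so by R0 they are not colliders on it. Its colliders thus lie in {v_i,v_j} ∩ X. By saturation the hole lies in X, a contradiction.

*Step 2. Suppose u ∉ F, y ∈ F∖X and u ⇝ y. Then ⟨u,y⟩ extends to a free walk ending in X, and y ⇝ u.*

Let y = v_m on a bridge. Suppose u is adjacent to both v_{m−1} and v_{m+1}. Let v_i,…,v_j be the maximal run of bridge vertices around v_m that are adjacent to u. Repeated use of Lemma 6(2) gives u ⇝ v_j. By Step 1 and the maximality of the run, ⟨v₀,…,v_i,u,v_j,…,v_s⟩ is free. This puts u in F, a contradiction.

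So u is not adjacent to, say, v_{m+1}. Then ⟨u,v_m,…,v_s⟩ is free, and P1 excludes u ∗→ y.

*Step 3.* Suppose U∖F is non-empty. Choose a strongly connected component B of ⇝ on U∖F with no ⇝-edge to another component. Let C be the set of y ∈ U∖B with u ⇝ y for some u ∈ B. Then C ⊆ F.

There is no edge u → y with u ∈ B and y ∈ U. Indeed, y ∈ B contradicts Lemma 6(3), y ∈ X would put u in X, and y ∈ F∖X contradicts Step 2. So each u ∈ B has a reason ⟨x,u,y⟩ of the first kind. Neither mark at u is an arrowhead, or R1 would direct the other edge out of u. Hence each vertex of B is adjacent to two non-adjacent vertices of B ∪ C.

There is also no edge w ∗→ u with w ∈ B ∪ C and u ∈ B. For there is a ⇝-path from u through B to w. Lemma 6(1) would carry the arrowhead from w along this path to the predecessor of w, a contradiction. So every unshielded triple in B ∪ C with its middle vertex in B is a non-collider.

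Suppose C has two non-adjacent vertices. A shortest path between them with interior in B is free. By Step 2, each end that is not in X can be extended freely to X. So B meets F, a contradiction.

Hence C is a clique. A chordal graph that is not complete has two non-adjacent vertices whose neighbourhoods are cliques (Dirac 1961). In the graph on B ∪ C, both would have to lie in C. So this graph has a hole. The hole meets C in at most two vertices, which are adjacent, and each of them has a neighbour in B on the hole. Its vertices in B are non-colliders, and by Step 2 so are its vertices in C∖X. By saturation the hole lies in X. This is a contradiction, since the hole meets B. □

**Lemma 8.** *Suppose the PAG has k bi-directed edges. An edge between α and γ has an invariant tail at α if and only if α ∈ (ΦΨ)^{k+1}({γ}).*

*Proof.* The "if" direction holds because this set lies in A_H(γ) for all H ∈ [G].

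For the converse, put X₀ = Ψ({γ}) and X_{i+1} = Ψ(Φ(X_i)). Let E_i be the set of bi-directed edges of the PAG with both ends in X_i, and let E_{−1} = ∅. These sets are nested, so E_i = E_{i−1} for some i with 0 ≤ i ≤ k.

We check that this X_i is saturated. A hole with no collider lies in Ω. A hole whose only collider is y ∈ X_i is a free walk from y to y. Finally, suppose the colliders are adjacent vertices p, q ∈ X_i. By R0, p ↔ q belongs to E_i, and hence to E_{i−1}. The rest of the hole is a free walk from p to q, so it lies in Φ(X_{i−1}) ⊆ X_i.

By Lemmas 3 and 7, an invariant tail at α implies α ∈ Φ(X_i) ⊆ Φ(X_k). □

*Proof of Main Theorem (c).* The relations "u lies on a free walk from x to y" and "u ∈ Ψ({y})" are in NL, using Theorem 1 for the second. So both can be tabulated in parallel time O(log² n). After that, each application of Φ or Ψ takes time O(log n), for all γ at once. Lemma 8 gives the time bound. For fixed k it also gives membership in NL, since only a fixed number of reachability tests are nested.

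For hardness, take an acyclic digraph with vertices s ≠ t. Add new vertices α and γ with α → s and t → γ. Subdivide every edge, and then add α → γ. The result is a DAG without triangles, and its PAG has no bi-directed edge.

If s reaches t, then α lies on a free walk from γ to γ, so the tail of α → γ is invariant. Otherwise the other child of α is not an ancestor of γ, and lies in no set anchored at γ. Also 𝒫_FCI does not contain α → γ, since α has no arrowhead and lies in no triangle. So α can have no reason, and by Lemma 3 the tail is not invariant. □

## 5 CONCLUSION

Unless NL = P, the tail problem that Zhang solved is strictly harder than the arrowhead problem solved before it. This limits every reformulation of the tail rules. Consider any sound and complete rule set whose rounds can each be computed in NC. This covers any finite list of rules whose premises are fixed patterns, or a bounded number of walks obeying local conditions. If such a set always finished in polylogarithmically many rounds, then TAIL would be in NC, and NC would equal P. By Theorem 1, the same holds even if 𝒫_FCI is supplied in advance.

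That conclusion rests on the assumption NC ≠ P. The necessity of R8 and the linear number of rounds for Zhang's own rules do not.

Part (c) of the Main Theorem shows where improvement is possible. If the class contains a DAG, the invariant tails pointing at γ are read directly from Φ(Ψ({γ})). With polylogarithmically many invariant bi-directed edges, the whole PAG can still be computed in polylogarithmic parallel time. Allowing n^ε such edges, for any fixed ε > 0, makes TAIL P-complete again, as one sees by padding our construction with isolated vertices.

Our hard instances are dense. We have not determined the complexity of TAIL on MAGs of bounded degree.

## References

Ali, R. A., Richardson, T., Spirtes, P., and Zhang, J. (2005). Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*.

Claassen, T., and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.

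Cook, S. A. (1974). An observation on time-storage trade off. *Journal of Computer and System Sciences* 9.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25.

Farber, M., and Jamison, R. E. (1986). Convexity in graphs and hypergraphs. *SIAM Journal on Algebraic and Discrete Methods* 7.

Greenlaw, R., Hoover, H. J., and Ruzzo, W. L. (1995). *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.

Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

Spirtes, P., and Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *Sixth International Workshop on Artificial Intelligence and Statistics*.

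Zhang, J. (2007). A characterization of Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*. arXiv:1206.5282.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

arXiv:2510.04263 (2025). Efficient latent variable causal discovery: combining score search and targeted testing.

arXiv:2612.24476 (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables.
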